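\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\Large\bf Exact Realization of State--Control Distributions\\
for Uniformly Elliptic Controlled Diffusions}
\author{Claude}
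\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which families of joint state--control laws are produced exactly by a strong control, that is, a control adapted to the initial state and the driving Brownian motion. The control set is compact. The coefficients are bounded, Lipschitz in the state and continuous in the control, and the noise is uniformly elliptic. We prove that these families form a convex set, and that every solution of the controlled Fokker--Planck equation is a mixture of solutions with non-randomized feedback. Our main theorem states that every solution is produced by a strong control if and only if the diffusion coefficient does not depend on the control. In that case, for bounded continuous costs, inverse stochastic control is dual to a generalized Schr\"odinger problem with exact constraints. Moreover, mean field control problems and games with interaction through the costs then have strong solutions without any convexity assumption.
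\end{abstract}

\section{Introduction}\label{sec:1}

Many problems in stochastic control depend on a control only through the joint law of the state and the control at each time. Examples are stochastic optimal transport \cite{mik}, mean field games \cite{lac15}, and the inverse problem of Nakano \cite{nak1}, in which these laws are the data and the cost is unknown. A basic question for all of them is which families of laws a control can produce.

Three kinds of answers are available. The first enlarges the class of controls. Solutions of the controlled Fokker--Planck equation correspond to relaxed (measure-valued) controls \cite{bha-bor,kur-sto}, and ordinary controls approximate relaxed ones \cite{ekn}. This describes the closure of the set in question. The second assumes the Filippov--Roxin convexity condition, under which a relaxed control can be replaced by an ordinary one of no larger cost \cite{ekn,hau-lep,lac15,lac17}. The replacement changes the law of the control. The third removes randomization while preserving finitely many expectations, as in Dvoretzky, Wald and Wolfowitz \cite{dww} and, for Markov decision processes, Feinberg and Piunovskiy \cite{fei-piu}. Prescribing the laws at all times imposes infinitely many constraints.

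Here we study the set itself. The state equation is
\begin{equation}\label{eq:sde}
 dX_t^u=b(t,X_t^u,u_t)\,dt+\sigma(t,X_t^u,u_t)\,dB_t,\qquad X_0^u=X_0\sim\nu,
\end{equation}
on $[0,T]$, where $X^u$ and the Brownian motion $B$ are $d$-dimensional. The initial law $\nu$ is arbitrary and may be a point mass. Let $\cU$ be the class of \emph{strong controls}: the $U$-valued processes that are progressively measurable for the augmented filtration of $X_0$ and $B$. The \emph{flow} of a control is the measure
\[
 \mu^u(dt\,dx\,dv)=\PP(X_t^u\in dx,\ u_t\in dv)\,dt .
\]
Put $\cS=\{\mu^u:u\in\cU\}$. By It\^o's formula, $\cS$ lies in the set $\cM$ of solutions of the controlled Fokker--Planck equation, given in \eqref{eq:fp} below.

The difference between $\cS$ and $\cM$ is visible in \cite{nak1}. The duality formula of that paper has a hard constraint on $\mu^u$ among its hypotheses, but only a limit of relaxed constraints in its conclusion. Its minimax step calls for a convexity property of $\cS$, and the sequel \cite{nak2} moves to a weak formulation to obtain convexity. The difficulty is that a strong control cannot toss an independent coin at time zero, by Blumenthal's law. A coin read from $B$ slightly later is correlated with the state and changes the flow.

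We assume that $U$ is compact, that $b$ and $\sigma$ are bounded, Lipschitz in $x$ and continuous in $u$, and that $\sigma\sigma^{\mathsf T}$ is uniformly positive definite. Under these assumptions we prove the following.
\begin{enumerate}
\item Every element of $\cM$ is a mixture of flows of non-randomized feedback controls (Theorem~\ref{thm:pure}).
\item Every mixture of flows of strong controls is the flow of a single strong control (Theorem~\ref{thm:seed} and Corollary~\ref{cor:convex}).
\item $\cS=\cM$ if and only if $\sigma$ does not depend on $u$ for almost every $t$ (Theorem~\ref{thm:main}).
\end{enumerate}
The first two results allow $\sigma$ to be controlled. The third says that for drift control, relaxation adds no new flows at all, whereas any dependence of $\sigma$ on $u$ makes $\cS$ non-closed.

Each result has a precursor. Borkar \cite{bor} studied extreme points of classes of controlled diffusions with equal marginals. For nondegenerate drift control on an infinite horizon, extreme occupation measures are known to come from non-randomized feedbacks \cite{bor-gho,abg}. To treat a controlled $\sigma$, we combine the extremality criterion of Douglas \cite{dou} with the device behind Lin's second derivative estimate \cite{lin}. Reading randomness from the data is a familiar way to obtain \emph{approximations} by adapted processes; see Beiglb\"ock and Lacker \cite{bei-lac}. An exact construction in a Brownian filtration, for a different problem, is due to Prokaj and Schachermayer \cite{pro-sch}. Finally, particular feedback equations without strong solutions are well known, from Tanaka's example to those of Barlow \cite{bar} and Cox and Robinson \cite{cox-rob}. We show that every system in our class with controlled $\sigma$ contains such an equation.

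Sections~\ref{sec:2}--\ref{sec:4} prove the three results in this order. Section~\ref{sec:5} applies them to inverse control, transport and mean field problems.

\section{Purification}\label{sec:2}

We write $\ball_R(x)$ for the open ball of radius $R$ about $x$, and $\ball_R=\ball_R(0)$. The Lebesgue measure of a set $\Gamma$ is $|\Gamma|$. Matrices carry the Frobenius norm, and $D$, $D^2$ denote derivatives in $x$. Spaces of measures carry the topology of weak convergence. Our assumptions are these.
\begin{enumerate}
\item[(A1)] $U\subset\R^{d_1}$ is compact. The functions $b$ and $\sigma$, with values in $\R^d$ and $\R^{d\times d}$, are bounded and Borel on $[0,T]\times\R^d\times U$. They are continuous in $u$, and Lipschitz in $x$ uniformly in $(t,u)$.
\item[(A2)] $a:=\sigma\sigma^{\mathsf T}\ge\lambda I$ for some $\lambda>0$.
\end{enumerate}

A \emph{weak control} is a $U$-valued progressively measurable process on an arbitrary filtered probability space that carries a Brownian motion $B$ and an initial state $X_0\sim\nu$. Thus no control in this paper is measure-valued. Put $\|u\|=\E\int_0^T|u_t|\,dt$. With this distance $\cU$ is a Polish space. For controls on a common space, Gronwall's inequality and dominated convergence give
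\begin{equation}\label{eq:cont}
 \|u^n-u\|\to0\quad\Longrightarrow\quad
 \E\sup_{t\le T}|X^{u^n}_t-X^u_t|^2\to0\ \text{ and }\ \mu^{u^n}\to\mu^u .
\end{equation}

Let $\cT$ be the space of smooth functions $\varphi$ on $[0,T]\times\R^d$ that are bounded with all their derivatives and vanish at $t=T$. Put
\[
 \cA\varphi(t,x,u)=\partial_t\varphi+b(t,x,u)\cdot D\varphi+\tfrac12\tr\big(a(t,x,u)D^2\varphi\big).
\]
We define $\cM$ as the set of finite nonnegative measures $\mu$ on $[0,T]\times\R^d\times U$ such that
\begin{equation}\label{eq:fp}
 \int\cA\varphi\,d\mu=-\int\varphi(0,\cdot)\,d\nu,\qquad\varphi\in\cT .
\end{equation}
Test functions of $t$ alone show that the time marginal of $\mu$ is Lebesgue measure. Hence
\[
 \mu=\kappa(t,x,du)\,\rho(dt\,dx),\qquad\rho=\tilde\mu_t(dx)\,dt,
\]
with probability kernels $\kappa$ and $\tilde\mu$. Let $\bar b$, $\bar a$, $\bar\cA$ be the averages of $b$, $a$, $\cA$ with respect to $\kappa$. We call $\mu$ \emph{pure} if $\kappa(t,x,\cdot)=\delta_{\alpha(t,x)}$ for $\rho$-almost every $(t,x)$, with a Borel map $\alpha$.

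We use three standard facts, valid under (A1) and (A2).
\begin{enumerate}
\item[(F1)] By the superposition principle \cite{fig,tre}, a version of $(\tilde\mu_t)$ is the family of marginals of a solution of the martingale problem with coefficients $\bar b,\bar a$ and initial law $\nu$. We always take this continuous version.
\item[(F2)] By (F1) and Krylov's estimate \cite[Chapter 2]{kry80}, $\rho$ is absolutely continuous.
\item[(F3)] $\cM$ is convex and compact, and $\mu\mapsto(\tilde\mu_t)$ is continuous for uniform convergence in $t$. Indeed, by (F1) the curves $(\tilde\mu_t)$ are uniformly tight and equicontinuous. Equation \eqref{eq:fp} passes to limits because the time marginal is fixed and $\cA\varphi$ is bounded and continuous in $(x,u)$.
\end{enumerate}

We also need the occupation time form of the Krylov--Safonov estimate; see \cite{kry-saf} and, for the parabolic bound, \cite{kry12}.

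\begin{lem}[Krylov--Safonov]\label{lem:ks}
For $\delta,\eta>0$ there is $c=c(d,\delta,\eta)>0$ with the following property. Let $dY_t=\beta_t\,dt+\varsigma_t\,dB_t$ be an It\^o process with $|Y_0|\le1$, $|\beta_t|\le\delta^{-1}$ and $\delta I\le\varsigma_t\varsigma_t^{\mathsf T}\le\delta^{-1}I$. Then
\[
 \E\int_1^2\one_\Gamma(t,Y_t)\,dt\ge c
\]
for every Borel set $\Gamma\subset(1,2)\times\ball_2$ with $|\Gamma|\ge\eta$.
\end{lem}

Let $Q=(s,2s)\times\ball_{2R}$ with $0<2s\le T$, and replace the condition $|Y_0|\le 1$ by $\PP(|Y_0|\le R)\ge1/2$. Applying the lemma to $Y_{st}/R$ on the event $\{|Y_0|\le R\}$, we obtain
\begin{equation}\label{eq:ks}
 |\Gamma\cap Q|\ge\eta\quad\Longrightarrow\quad
 \E\int_0^T\one_\Gamma(t,Y_t)\,dt\ge c(d,\delta,\eta,s,R)>0 .
\end{equation}

\begin{lem}\label{lem:lin}
Assume $(A1)$ and $(A2)$, and let $\mu\in\cM$. If $\varphi_n\in\cT$ and $\int|\bar\cA\varphi_n|\,d\rho\to0$, then $D\varphi_n$ and $D^2\varphi_n$ tend to zero in $\rho$-measure.
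\end{lem}

\begin{proof}
Step (i). Fix $\varphi\in\cT$ and $\varepsilon>\int|\bar\cA\varphi|\,d\rho$. For $0<h<1$ let $k_h$ be the probability density on $\R^d$ proportional to $\exp(-\sqrt{1+|x/h|^2})$. Put
\[
 \nu^h=\nu*k_h,\qquad\rho_t^h=\tilde\mu_t*k_h,\qquad
 b^h=\frac{(\bar b\tilde\mu_t)*k_h}{\rho^h_t},\qquad
 a^h=\frac{(\bar a\tilde\mu_t)*k_h}{\rho^h_t}.
\]
The coefficients $b^h,a^h$ obey the same upper and lower bounds as $b,a$. All their $x$-derivatives are bounded, because each derivative of $k_h$ is bounded by a multiple of $k_h$. Let $\cA^h$ be the corresponding operator. Applying \eqref{eq:fp} to $\psi*k_h$ gives
\begin{equation}\label{eq:fph}
 \iint(\cA^h\psi)\,\rho^h\,dx\,dt=-\int\psi(0,\cdot)\,\nu^h\,dx,\qquad\psi\in\cT.
\end{equation}
Let $\cT'$ be the class of functions $\int_t^T\chi(r,x)\,dr$, where $\chi$ is Borel and bounded with all its $x$-derivatives. By mollifying $\chi$ in time, \eqref{eq:fph} and It\^o's formula extend to $\cT'$.

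The product $\rho^h_t(x)\cA^h\varphi(t,x)$ equals
\[
 \int k_h(x-y)\Big[\partial_t\varphi(t,x)+\bar b(t,y)\cdot D\varphi(t,x)
 +\tfrac12\tr\big(\bar a(t,y)D^2\varphi(t,x)\big)\Big]\tilde\mu_t(dy).
\]
The bracket differs from $\bar\cA\varphi(t,y)$ by at most $C_\varphi|x-y|$. We can therefore fix $h$ so small that $\iint|\cA^h\varphi|\rho^h\,dx\,dt<\varepsilon$.

Put $F=((\cA^h\varphi)^2+\varepsilon^2)^{1/2}$. The backward Kolmogorov equation $\cA^hp=-F$ has a solution $p\in\cT'$, since its data are bounded with all their $x$-derivatives \cite[Chapter 2]{kry80}. Both $w=p$ and $w=p+\varphi$ satisfy $-2F\le\cA^hw\le0$. By \eqref{eq:fph},
\begin{equation}\label{eq:w0}
 \int w(0,\cdot)\,\nu^h\,dx\le2(1+T)\varepsilon .
\end{equation}

Step (ii). Let $w$ be either of these functions, and let $\ell>0$. As in \cite{lin}, we change the coefficients in the direction that decreases $w$:
\[
 \hat b=b^h-\frac{Dw}{|Dw|\vee\ell},\qquad
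 \hat a=a^h-\frac\lambda2\,\frac{D^2w}{|D^2w|\vee\ell}.
\]
These coefficients are continuous in $x$ and bounded independently of $\varphi,h,\ell$, and $\hat a\ge\lambda I/2$. Let $Y$ solve their martingale problem with initial density $\nu^h$. It\^o's formula, $w(T,\cdot)=0$ and $\cA^hw\le0$ give
\[
 \E\int_0^T\Big(\frac{|Dw|^2}{|Dw|\vee\ell}
 +\frac\lambda4\frac{|D^2w|^2}{|D^2w|\vee\ell}\Big)(t,Y_t)\,dt
 \le\int w(0,\cdot)\,\nu^h\,dx .
\]
With $\Gamma_w=\{|Dw|\vee|D^2w|\ge\ell\}$, we conclude from \eqref{eq:w0} that
\begin{equation}\label{eq:occ}
 \E\int_0^T\one_{\Gamma_w}(t,Y_t)\,dt\le C(\lambda,T)\,\varepsilon/\ell .
\end{equation}

Step (iii). Take $Q=(s,2s)\times\ball_{2R}$ with $R$ so large that $\int_{\ball_R}\nu^h\,dx\ge1/2$ for all $h<1$. The set $\{|D\varphi|\vee|D^2\varphi|\ge2\ell\}$ lies in $\Gamma_p\cup\Gamma_{p+\varphi}$. If its intersection with $Q$ has measure at least $2\eta$, then \eqref{eq:ks} and \eqref{eq:occ} bound $\varepsilon$ from below by a positive number that does not depend on $\varphi$. Hence $D\varphi_n$ and $D^2\varphi_n$ tend to zero in Lebesgue measure on $Q$. Countably many such cylinders cover $(0,T)\times\R^d$, and $\rho$ is finite and absolutely continuous. The lemma follows.
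\end{proof}

\begin{thm}\label{thm:pure}
Assume $(A1)$ and $(A2)$. Every extreme point of $\cM$ is pure. Consequently, every $\mu\in\cM$ can be written as $\mu=\int m\,\Pi(dm)$ with a probability measure $\Pi$ concentrated on pure elements of $\cM$. Moreover, every $\mu\in\cM$ is the flow of a weak control.
\end{thm}

\begin{proof}
Step (i). Let $\mu$ be extreme. Then $\{\cA\varphi:\varphi\in\cT\}$ is dense in $L^1(\mu)$, by the argument of \cite{dou}. Indeed, otherwise some nonzero $\theta\in L^\infty(\mu)$ with $|\theta|\le1$ annihilates this space, and $(1\pm\theta)\mu$ are distinct elements of $\cM$ with midpoint $\mu$.

Let $H$ be a coordinate of the function $u-\int v\,\kappa(t,x,dv)$, and choose $\varphi_n\in\cT$ with $\cA\varphi_n\to H$ in $L^1(\mu)$. Averaging with respect to $\kappa$ gives $\bar\cA\varphi_n\to0$ in $L^1(\rho)$. Now
\[
 |\cA\varphi_n|\le|\bar\cA\varphi_n|+C\big(|D\varphi_n|+|D^2\varphi_n|\big),
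\]
and the right-hand side tends to zero in $\mu$-measure by Lemma~\ref{lem:lin}. So $H=0$ $\mu$-almost everywhere, and $\mu$ is pure. The representation follows from (F3) and Choquet's theorem.

Step (ii). Let $\mathcal W$ be the set of laws of $(X,u)$ on $C([0,T];\R^d)\times L^1([0,T];U)$ under which $X_0\sim\nu$ and $\varphi(t,X_t)-\int_0^t\cA\varphi(r,X_r,u_r)\,dr$ is a martingale for every $\varphi\in\cT$. Since $\sigma$ is invertible, these are exactly the laws of weak controls and their states. The set $\mathcal W$ is closed and stable under mixtures, and the flow depends continuously and affinely on the law. By (F1), each pure $m$ is the flow of an element of $\mathcal W$, with $u_t=\alpha(t,X_t)$. The Jankov--von Neumann theorem \cite[Theorem 18.1]{kec} selects an element of $\mathcal W$ with flow $m$ in a universally measurable way. The $\Pi$-mixture of the selected laws has flow $\mu$.
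\end{proof}

\section{Convexity}\label{sec:3}

Enlarge the probability space by uniform random variables $\xi_1,\xi_2,\dots$, independent of each other and of $(X_0,B)$. We call them \emph{seeds}. Let $\cG_t$ be generated by all the seeds, $X_0$ and $(B_r)_{r\le t}$. A \emph{seeded control} is a control that is progressively measurable for the filtration generated by $X_0$, $B$ and finitely many seeds, the seeds being known at time zero.

Fix $t_0\in(0,T)$. We say that two controls are \emph{equivalent} if they have the same flow and give the same law to
$\big(X_0,\,X^u|_{[t_0,T]},\,u|_{[t_0,T]}\big)$.

\begin{thm}\label{thm:seed}
Assume $(A1)$ and $(A2)$, and let $t_0\in(0,T)$. Every seeded control is equivalent to a strong control.
\end{thm}

The proof rests on an exchange of histories. Two groups of paths that have the same distribution of positions at some time can trade their pasts, and then continue as their new pasts prescribe. This does not change the flow. We arrange the trades so that, with high probability, the relevant part of the seed is replaced by a label read from $B$.

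\begin{lem}\label{lem:step}
Assume $(A1)$ and $(A2)$. For every seeded control $u$ and every $\varepsilon>0$ there is an equivalent seeded control $u'$ with
\[
 \dist(u',\cU)\le\varepsilon,\qquad\|u'-u\|\le2\dist(u,\cU)+\varepsilon .
\]
\end{lem}

\begin{proof}
It suffices to prove the bounds with $C\varepsilon$ in place of $\varepsilon$, where $C$ depends only on $T$ and $U$. Let $\xi$ be the tuple of seeds used by $u$, and write $X=X^u$. Both $u$ and $X$ are nonanticipative Borel functionals of $(\xi,X_0,B)$.

Step (i). We first approximate $u$. Let $\cU_s$ be the class of strong controls that equal a fixed $u_*\in U$ on $[0,s]$ and depend on $B$ only through its increments after time $s$. There exist $s\in(0,\min\{t_0,\varepsilon,1\})$, a label $I=I(\xi)\in\{1,\dots,N\}$, and $v^1,\dots,v^N,w\in\cU_s$ such that
\begin{equation}\label{eq:approx}
 \|u-v^I\|\le\varepsilon,\qquad\|u-w\|\le\dist(u,\cU)+\varepsilon .
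\end{equation}
To see this, approximate by step processes. Then use martingale convergence, as the partition of the seed space is refined and $s\searrow0$, and project onto a nearest point of $U$.

Let $\theta\in(0,1/2]$ and $n\ge1$ be constants to be chosen below. Put
\[
 R_k=\tfrac12\theta^{n-k}\sqrt s\quad(0\le k\le n),\qquad r_0=R_0^2 .
\]
Let $J$ be a function of $B_{r_0}$ with the same law as $I$. The variables $I$, $J$, $X_0$ are independent.

Step (ii). We match paths with labels $(i,j)$ to paths with labels $(j,i)$. For $i\ne j$ put $A_0^{ij}=\{I=i,\,J=j\}$. We construct deterministic times $r_0<r_1<\dots<r_n$ with $r_k\le4R_k^2$, so that $r_n\le s$, and decreasing events $A_k^{ij}\in\cG_{r_k}$ with
\begin{equation}\label{eq:sym}
 \PP(A_k^{ij}\mid X_0)=\PP(A_k^{ji}\mid X_0).
\end{equation}
This identity holds for $k=0$. Write $q_k=\sum_{i\ne j}\PP(A_k^{ij})$.

Suppose that stage $k-1$ is complete. Let $m_t^{ij}$ be the law of $(X_0,X_t)$ on $A_{k-1}^{ij}$, which is a subprobability measure. Put
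\[
 W=(r_{k-1}+R_k^2,\ r_{k-1}+2R_k^2),\qquad G=\{|X_{r_{k-1}}-X_0|\le R_k\}.
\]
Chebyshev's inequality gives $\PP(G^c)\le C_1\theta^2$, where $C_1$ depends only on the bounds of $b$ and $\sigma$.

Let $M^{ij}=m_t^{ij}\,dt$ on $W\times\R^d\times\R^d$. By the Hahn decomposition there is a Borel set $\Gamma$ with
\[
 \int_W(m_t^{ij}\wedge m_t^{ji})(\R^{2d})\,dt=M^{ij}(\Gamma)+M^{ji}(\Gamma^c).
\]
For each $x_0$, either the $x_0$-section of $\Gamma$ or that of $\Gamma^c$ fills at least half of $W\times\ball_{2R_k}(x_0)$. Let $\Lambda$ be the set of $x_0$ for which the section of $\Gamma$ does. Apply Lemma~\ref{lem:ks}, conditionally on $\cG_{r_{k-1}}$, to
\[
 Y_t=(X_{r_{k-1}+R_k^2t}-X_0)/R_k .
\]
With a constant $c\in(0,1)$ depending only on $d$, $\lambda$ and the bounds of $b,\sigma$, we get
\begin{align*}
 M^{ij}(\Gamma)+M^{ji}(\Gamma^c)
 &\ge cR_k^2\Big[\PP(A^{ij}_{k-1}\cap G,\,X_0\in\Lambda)
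   +\PP(A^{ji}_{k-1}\cap G,\,X_0\notin\Lambda)\Big]\\
 &\ge cR_k^2\Big[\PP(A_{k-1}^{ij})-\PP\big((A_{k-1}^{ij}\cup A_{k-1}^{ji})\setminus G\big)\Big].
\end{align*}
The second line uses \eqref{eq:sym}. Sum over $i\ne j$. Since $|W|=R_k^2$, there is $r_k\in W$ with
\begin{equation}\label{eq:overlap}
 \sum_{i\ne j}(m_{r_k}^{ij}\wedge m_{r_k}^{ji})(\R^{2d})\ge c\,(q_{k-1}-2C_1\theta^2).
\end{equation}
Note that $r_k\le4R_{k-1}^2+2R_k^2\le4R_k^2$.

Take a seed $\zeta_k$ that has not been used, and define
\[
 S_k^{ij}=A_{k-1}^{ij}\cap\Big\{\zeta_k\le
 \frac{d(m_{r_k}^{ij}\wedge m_{r_k}^{ji})}{dm_{r_k}^{ij}}(X_0,X_{r_k})\Big\},
 \qquad A_k^{ij}=A_{k-1}^{ij}\setminus S_k^{ij}.
\]
Then $(X_0,X_{r_k})$ has the same subprobability law $m_{r_k}^{ij}\wedge m_{r_k}^{ji}$ on $S_k^{ij}$ and on $S_k^{ji}$. In particular \eqref{eq:sym} holds at stage $k$. By \eqref{eq:overlap}, $q_k\le(1-c)q_{k-1}+2cC_1\theta^2$, and so
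\[
 q_n\le(1-c)^n+2C_1\theta^2 .
\]
We fix $n$ and $\theta$ so that the right-hand side is at most $\varepsilon$.

Step (iii). We exchange the histories. The events $S_k^{ij}$ are disjoint. Put $\tau=r_k$ on $\bigcup_{i\ne j}S_k^{ij}$, and $\tau=\infty$ off all these events. On $\{\tau=\infty\}$ put $(\hat\xi,\hat B)=(\xi,B)$.

On $S_k^{ij}$, use one more seed to draw $(\hat\xi,\hat B|_{[0,r_k]})$ from the conditional law of $(\xi,B|_{[0,r_k]})$ given $S_k^{ji}$ and the observed value of $(X_0,X_{r_k})$. After time $r_k$, let $\hat B$ have the same increments as $B$. These increments are independent of $\cG_{r_k}$. Hence the law of $(\hat\xi,X_0,\hat B,X_{r_k})$ on $S_k^{ij}$ equals the law of $(\xi,X_0,B,X_{r_k})$ on $S_k^{ji}$.

Let $\hat u$ and $\hat X$ be the functionals $u$ and $X$ evaluated at $(\hat\xi,X_0,\hat B)$. The equality of laws shows that $\hat X_{r_k}=X_{r_k}$ and $I(\hat\xi)=j=J$ on $S_k^{ij}$. Summing it over $i,j,k$, we also find that
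\begin{equation}\label{eq:law}
 (\hat\xi,X_0,\hat B,\tau)\ \text{ has the same law as }\ (\xi,X_0,B,\tau),
 \qquad\PP(I(\hat\xi)\ne J)=q_n\le\varepsilon .
\end{equation}

Define $u'_t=u_t$ for $t\le\tau$, and $u'_t=\hat u_t$ for $t>\tau$. This is a seeded control. On $\{\tau=r_k\}$, \eqref{eq:law} shows that $\hat X$ solves the state equation on $[r_k,T]$ with control $\hat u$ and noise $\hat B$. It starts from $X_{r_k}$, and there $d\hat B=dB$. By pathwise uniqueness, $X^{u'}$ equals $X$ up to time $\tau$ and $\hat X$ afterwards. For bounded Borel $\phi$, \eqref{eq:law} now gives
\[
 \E\phi(X_t^{u'},u_t')=\E[\phi(X_t,u_t);\,t\le\tau]+\E[\phi(\hat X_t,\hat u_t);\,t>\tau]
 =\E\phi(X_t,u_t).
\]
Moreover $(X^{u'},u')=(\hat X,\hat u)$ on $(s,T]$, and $s<t_0$. Thus $u'$ is equivalent to $u$.

Step (iv). It remains to estimate distances. A control in $\cU_s$ takes the same value at $(X_0,\hat B)$ as at $(X_0,B)$. So \eqref{eq:law} implies
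\[
 \|\hat u-v^{I(\hat\xi)}\|=\|u-v^I\|,\qquad\|\hat u-w\|=\|u-w\|,\qquad
 \|v^{I(\hat\xi)}-v^J\|\le C\varepsilon .
\]
Also $\|u'-\hat u\|\le Cs\le C\varepsilon$. The control $v^J$ is strong, because $J$ is read from $B$ before time $s$. With \eqref{eq:approx} we obtain $\|u'-v^J\|\le C\varepsilon$ and
\[
 \|u'-u\|\le\|u'-\hat u\|+\|\hat u-w\|+\|w-u\|\le2\dist(u,\cU)+C\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seed}]
Starting from $u^0=u$, apply Lemma~\ref{lem:step} repeatedly. We obtain equivalent seeded controls $u^n$ such that, for $n\ge1$,
\[
 \dist(u^n,\cU)\le2^{-n},\qquad\|u^{n+1}-u^n\|\le3\cdot2^{-n}.
\]
The sequence converges, and its limit lies in $\cU$ because $\cU$ is complete. By \eqref{eq:cont} the limit is equivalent to $u$.
\end{proof}

\begin{cor}\label{cor:convex}
Assume $(A1)$ and $(A2)$. If a probability measure $\Pi$ on $\cM$ is concentrated on $\cS$, then $\int m\,\Pi(dm)\in\cS$. In particular $\cS$ is convex. Moreover, $\cS$ is dense in $\cM$.
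\end{cor}

\begin{proof}
The set $\cS$ is a continuous image of the Polish space $\cU$. By the Jankov--von Neumann theorem, $\Pi$ is the image of a probability measure on $\cU$. The latter is the law of $u^{\xi_1}$ for some Borel map $y\mapsto u^y$ from $[0,1]$ to $\cU$. A jointly measurable version of this map is a seeded control with flow $\int m\,\Pi(dm)$, and Theorem~\ref{thm:seed} applies.

By Theorem~\ref{thm:pure} and \eqref{eq:cont}, every $\mu\in\cM$ is a limit of flows of weak controls of the form $\sum_k\gamma_k\one_{(t_k,t_{k+1}]}$. The conditional law of $\gamma_k$ given $X_0$, $B$ and the earlier values depends on $B$ only through $B|_{[0,t_k]}$. Drawing the $\gamma_k$ successively from these laws gives a seeded control with the same flow. That flow lies in $\cS$ by Theorem~\ref{thm:seed}.
\end{proof}

\begin{ex}
Condition (A2) cannot be dropped from Theorem~\ref{thm:pure} or Theorem~\ref{thm:seed}. Let $U=\{-1,1\}$, $X_0=0$, $dX^1_t=u_t\,dt$ and $dX_t^2=dB_t^2$. The measure
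\[
 \delta_0\otimes N(0,t)\otimes\tfrac12(\delta_{-1}+\delta_1)\,dt
\]
lies in $\cM$. It is not the flow of a weak control, since $X^1\equiv0$ forces $u=0$. Next, average the flows of the two constant controls. A control with this flow has $X_t^1=\pm t$ for all $t$, each sign having probability $1/2$. By Blumenthal's law it is not strong.
\end{ex}

\section{Exact realization}\label{sec:4}

We now come to the main theorem. It involves the following condition.
\begin{enumerate}
\item[(B1)] For almost every $t$, the function $\sigma(t,x,\cdot)$ is constant on $U$ for every $x$.
\end{enumerate}

\begin{thm}\label{thm:main}
Assume $(A1)$ and $(A2)$, and let $\nu$ be any initial law. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] Condition $(B1)$ holds.
\item[\rm(b)] Every solution of \eqref{eq:fp} is the flow of a strong control, that is, $\cS=\cM$.
\item[\rm(c)] $\cS$ is closed.
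\end{enumerate}
\end{thm}

Both directions concern the feedback equation
\begin{equation}\label{eq:fb}
 dX_t=b(t,X_t,\alpha(t,X_t))\,dt+\sigma(t,X_t,\alpha(t,X_t))\,dB_t,\qquad X_0\sim\nu .
\end{equation}
The necessity of (B1) comes from the next proposition. Its proof uses the fact that a functional of $B$ is stable under a small resampling of the noise, an idea familiar from the theory of stochastic flows \cite{lej-rai,tsi}.

\begin{prop}\label{prop:nostrong}
Assume $(A1)$ and $(A2)$, and suppose that $(B1)$ fails. Then there is a Borel feedback $\alpha$, taking two values, for which \eqref{eq:fb} has no strong solution.
\end{prop}

\begin{proof}
Step (i). We construct the feedback. By separability and the Lipschitz bound, there are $u_0,u_1\in U$, a row $\sigma^i$ of $\sigma$, a point $x_*$, numbers $\delta,c_0>0$, and a Borel set $\Theta\subset[0,T]$ with $|\Theta|>0$ such that
\begin{equation}\label{eq:gap}
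 |\sigma^i(t,x,u_0)-\sigma^i(t,x',u_1)|^2\ge c_0,
 \qquad t\in\Theta,\quad x,x'\in\ball_{3\delta}(x_*).
\end{equation}

For $n=8k+j$ with $k\ge1$ and $0\le j\le7$, and for $y\in\R$, let $\alpha_n(y)$ be $u_0$ if $\lfloor2^ky+j/8\rfloor$ is even, and $u_1$ otherwise. These functions separate points in the following sense.
\begin{enumerate}
\item[$(*)$] If $2^k|y-y'|\in(1/4,1/2]$, then there is $j$ such that $\alpha_{8k+j}(z)\ne\alpha_{8k+j}(z')$ whenever $|z-y|$ and $|z'-y'|$ are at most $2^{-k}/16$.
\end{enumerate}
Indeed, choose $j$ so that $2^k(y+y')/2+j/8$ is within $1/16$ of an integer $l$. The two integer parts are then $l-1$ and $l$.

Let $\mathcal I_k$ be the partition of $[0,T]$ into $2^{4k}$ equal intervals. Choose sets $\Theta'_n\subset\Theta$, $n\ge8$, successively as follows. Consider the finite partition of $\Theta$ generated by $\mathcal I_{\lfloor n/8\rfloor}$ and the earlier sets, and let $\Theta'_n$ occupy the fraction $n^{-2}$ of each cell. The sets $\Theta_n=\Theta_n'\setminus\bigcup_{l>n}\Theta'_l$ are disjoint. Since $\prod_{l>n}(1-l^{-2})\ge1/2$,
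\begin{equation}\label{eq:theta}
 |\Theta_n\cap I|\ge\frac{|\Theta\cap I|}{2n^2},\qquad I\in\mathcal I_{\lfloor n/8\rfloor}.
\end{equation}
Put $\alpha(t,x)=\alpha_n(x^i)$ for $t\in\Theta_n$, and $\alpha(t,x)=u_0$ for all other $t$.

Step (ii). Suppose that $X=\Phi(X_0,B)$ is a strong solution. Let $\check B$ be an independent Brownian motion. For $\varrho\in[1/2,1)$ put
\[
 X'=\Phi\big(X_0,\ \varrho B+\sqrt{1-\varrho^2}\,\check B\big),\qquad Z=X^i-X'^{\,i}.
\]
The argument of $\Phi$ has a fixed law and converges to $(X_0,B)$ as $\varrho\to1$. By Lusin's theorem,
\begin{equation}\label{eq:stable}
 \sup_{t\le T}|X_t-X'_t|\to0\quad\text{in probability as }\varrho\to1 .
\end{equation}
Let $\varsigma_t$ and $\varsigma'_t$ be the $i$th rows of the diffusion coefficients of $X$ and $X'$. Then
\begin{equation}\label{eq:qv}
 \frac{d\langle Z\rangle_t}{dt}
 =\varrho\,|\varsigma_t-\varsigma'_t|^2+(1-\varrho)\big(|\varsigma_t|^2+|\varsigma'_t|^2\big)>0 .
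\end{equation}
The coefficients of $Z$ are bounded. By Tanaka's formula, its expected local times are bounded uniformly in the level and in $\varrho$. The occupation formula therefore gives
\begin{equation}\label{eq:lt}
 \E\int_0^T\one_{\{|Z_t|\le r\}}\,d\langle Z\rangle_t\le Cr,\qquad r>0,
\end{equation}
with $C$ independent of $\varrho$. By \eqref{eq:qv} and \eqref{eq:lt}, almost surely $Z_t\ne0$ for almost every $t$.

Step (iii). Put $L=\int_\Theta\one_{\ball_\delta(x_*)}(X_t)\,dt$. By \eqref{eq:ks}, $\E L>0$. Given $H>0$, let $K$ be an integer so large that $2^{-K}\le\delta$ and $H(T2^{-4k})^{1/3}\le2^{-k}/16$ for all $k\ge K$. Let $G$ be the event that $X$ and $X'$ have $\frac13$-H\"older seminorms at most $H$ and $\sup_t|X_t-X'_t|\le2^{-K-1}$.

We argue on $G$. For $k\ge K$, call $I\in\mathcal I_k$ \emph{marked} if it contains a time $t$ with $X_t\in\ball_\delta(x_*)$ and $2^k|Z_t|\in(1/4,1/2]$. Since $0<|Z_t|\le2^{-K-1}$ for almost every $t$, almost every time counted in $L$ lies in a marked interval.

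Let $I\in\mathcal I_k$ be marked. Throughout $I$, both $X$ and $X'$ stay in $\ball_{3\delta}(x_*)$, and $|Z|\le2^{-k}$. By $(*)$ there is $n=8k+j$ with $\alpha_n(X^i)\ne\alpha_n(X'^{\,i})$ throughout $I$. Hence \eqref{eq:gap} and \eqref{eq:qv} give $d\langle Z\rangle_t/dt\ge c_0/2$ on $\Theta_n\cap I$. By \eqref{eq:theta},
\[
 |\Theta\cap I|\le Ck^2\int_I\one_{\{|Z_t|\le2^{-k}\}}\,d\langle Z\rangle_t .
\]
Sum over the marked intervals and use \eqref{eq:lt}. This yields
\[
 \E L\le T\,\PP(G^c)+C\sum_{k\ge K}k^22^{-k},
\]
where $C$ does not depend on $H$, $K$ or $\varrho$. Let first $\varrho\to1$, using \eqref{eq:stable}, then $K\to\infty$, and finally $H\to\infty$. Since $X'$ has the law of $X$, the right-hand side tends to zero. This contradicts $\E L>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (F3) and Corollary~\ref{cor:convex}, $\cM$ is the closure of $\cS$. So (b) and (c) are equivalent.

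Assume (a), and let $m\in\cM$ be pure, with feedback $\alpha$. By (F1), $m$ is the flow of a weak solution of \eqref{eq:fb}. This equation has a bounded Borel drift, and its diffusion coefficient is bounded, uniformly elliptic and Lipschitz in $x$. For such equations pathwise uniqueness holds by Veretennikov's theorem \cite{ver}; see \cite{zha} for coefficients that are only measurable in time. By the Yamada--Watanabe theorem the solution is strong, and so $m\in\cS$. Theorem~\ref{thm:pure} and Corollary~\ref{cor:convex} now give (b).

Assume that (a) fails, and take $\alpha$ from Proposition~\ref{prop:nostrong}. Equation \eqref{eq:fb} has bounded Borel coefficients and is uniformly elliptic, so it has a weak solution \cite[Section 2.6]{kry80}. Let $m\in\cM$ be its flow. If $m=\mu^u$ with $u\in\cU$, then $u_t=\alpha(t,X^u_t)$ almost everywhere, and $X^u$ is a strong solution of \eqref{eq:fb}. This is impossible, so (b) fails.
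\end{proof}

\begin{ex}
Under (A1), (A2) and (B1), every randomized Markov policy $\kappa(t,x,du)$ can be executed without a randomizing device. Indeed, the diffusion with drift $\int b\,d\kappa$ defines an element of $\cM$ with kernel $\kappa$. So there is $u\in\cU$ with
\[
 \PP(u_t\in\cdot\mid X_t^u)=\kappa(t,X_t^u,\cdot)\quad\text{for almost every }t.
\]
For instance, in dimension one there is a $\{-1,1\}$-valued process $u$, adapted to $B$, such that
\[
 B_t+\int_0^tu_r\,dr\sim N(0,t)\quad\text{for every }t\in[0,T].
\]
No feedback control has this property, because the Fokker--Planck equation would force its drift to vanish.
\end{ex}

\section{Connection with inverse control and optimal transport}\label{sec:5}

Let $\mathcal C$ be the space of cost pairs $c=(f,g)$, where $f$ on $[0,T]\times\R^d\times U$ and $g$ on $\R^d$ are bounded and continuous. An \emph{observation} $\mu$ is any measurable family $(\mu_t)_{0\le t\le T}$ of probability measures on $\R^d\times U$, with terminal state marginal $\tilde\mu_T$. Put
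\[
 \langle c,\mu\rangle=\int_0^T\!\!\int f\,d\mu_t\,dt+\int g\,d\tilde\mu_T,
 \qquad J(u;c)=\langle c,\mu^u\rangle .
\]
Fix $c_0\in\mathcal C$ and a linear subspace $\mathcal L\subset\mathcal C$. The inverse problem of \cite{nak1} minimizes the suboptimality gap:
\[
 V^*=\inf_{c\in c_0+\mathcal L}\Big\{\langle c,\mu\rangle-\inf_{u\in\cU}J(u;c)\Big\}.
\]
We say that a control $u$ \emph{matches} $\mu$ if $J(u;c)=\langle c,\mu\rangle$ for all $c\in\mathcal L$. In the notation of \cite{nak1}, $\mathcal L$ is the cone generated by the symmetric convex class $\tilde{\mathcal D}$, and the matching strong controls form $\cU_{\rho,0}$. Minimizing $J(u;c_0)$ over them is the generalized Schr\"odinger problem with exact constraints. A minimum over the empty set is $+\infty$.

\begin{thm}\label{thm:dual}
Assume $(A1)$ and $(A2)$.
\begin{enumerate}
\item[\rm(a)] If $(B1)$ holds, then for all $\mu$, $c_0$ and $\mathcal L$,
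\begin{equation}\label{eq:dual}
 V^*=\langle c_0,\mu\rangle-\min\{J(u;c_0):u\in\cU,\ u\text{ matches }\mu\}.
\end{equation}
In particular, $V^*$ is finite exactly when some strong control matches $\mu$, and the minimum is then attained.
\item[\rm(b)] If $(B1)$ fails, \eqref{eq:dual} remains true with the minimum taken over weak controls. However, there are $\mu$, $c_0$ and $\mathcal L$ for which $V^*=0$ and no strong control matches $\mu$.
\end{enumerate}
\end{thm}

\begin{proof}
By (F3), $m\mapsto\langle c,m\rangle$ is continuous and affine on the compact convex set $\cM$. Since $\cS$ is dense in $\cM$, Sion's theorem \cite{sio} gives
\begin{align*}
 \langle c_0,\mu\rangle-V^*
 &=\sup_{c\in\mathcal L}\,\min_{m\in\cM}
   \big\{\langle c_0,m\rangle+\langle c,m\rangle-\langle c,\mu\rangle\big\}\\
 &=\min\big\{\langle c_0,m\rangle:m\in\cM,\
   \langle c,m\rangle=\langle c,\mu\rangle\text{ for all }c\in\mathcal L\big\}.
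\end{align*}
Each $m\in\cM$ is the flow of a weak control by Theorem~\ref{thm:pure}, and under (B1) it is the flow of a strong control by Theorem~\ref{thm:main}. For the last assertion, take $\mu\in\cM\setminus\cS$, $c_0=0$ and $\mathcal L=\mathcal C$.
\end{proof}

\begin{rem}
Compared with \cite[Theorem 3.2]{nak1}, formula \eqref{eq:dual} involves no limit of relaxed constraints. It also needs no feasibility assumption, no compactness of the cost class, and no assumed solvability of the forward problems. On the other hand, we require bounded data, a compact control set, (A2) and (B1), and that paper does not.
\end{rem}

\subsection*{Mean field problems}

Let $f(t,x,u,\pi)$ and $g(x,\pi)$ be bounded and continuous, where $\pi$ ranges over the probability measures on $\R^d$. For $m,m'\in\cM$ put
\[
 \Psi(m,m')=\int f(t,x,u,\tilde m'_t)\,m(dt\,dx\,du)+\int g(x,\tilde m'_T)\,\tilde m_T(dx).
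\]
This is the cost of an agent with flow $m$ in a population with flow $m'$.

\begin{cor}\label{cor:mf}
Assume $(A1)$, $(A2)$ and $(B1)$, and let $f,g$ be as above.
\begin{enumerate}
\item[\rm(a)] For every nonempty closed set $\mathcal K\subset\cM$, the functional $\Psi(\mu^u,\mu^u)$ attains its minimum over $\{u\in\cU:\mu^u\in\mathcal K\}$.
\item[\rm(b)] The mean field game has an equilibrium in $\cU$: there is $u^*\in\cU$ with $\Psi(\mu^{u^*},\mu^{u^*})\le\Psi(\mu^u,\mu^{u^*})$ for all $u\in\cU$.
\end{enumerate}
\end{cor}

\begin{proof}
By (F3), $\Psi$ is continuous on the compact set $\cM\times\cM$, and it is affine in its first argument. Hence $\Psi(m,m)$ has a minimizer on $\mathcal K$. The correspondence $m'\mapsto\arg\min\Psi(\cdot,m')$ has a closed graph and nonempty convex values. It has a fixed point by the Kakutani--Fan--Glicksberg theorem. By Theorem~\ref{thm:main}, both the minimizer and the fixed point are flows of strong controls.
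\end{proof}

The existence theorems of \cite{lac15,lac17} cover more general dynamics, but they give relaxed solutions unless the Filippov--Roxin condition holds. In Corollary~\ref{cor:mf} the set $U$ may be finite, and nothing is assumed to be convex.

\section*{Conclusion}

For bounded, Lipschitz, uniformly elliptic systems with a compact control set, the flows of strong controls form a convex set. This set contains every solution of the controlled Fokker--Planck equation exactly when the control acts on the drift alone. In that case the inverse problem with bounded continuous costs is dual to a transport problem with exact constraints, and a strong control solves the latter whenever it is feasible.

Some questions are left open. When $\sigma$ is controlled, we have not described which individual flows belong to $\cS$. Unbounded control sets, including that of the classical Schr\"odinger problem, are not covered. Finally, our controls arise from Choquet's theorem and an infinite sequence of exchanges, and an explicit construction would be of interest.

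\end{document}
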